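# The exact bias order of the k nearest neighbors local linear estimator on curved functional designs with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k nearest neighbors local linear estimator of a conditional density, given a Hilbertian regressor and with responses missing at random, has been studied with a bias bound of order $h^2$. We ask how far the exponent 2 can be improved when the regressor is a smooth embedding of $d$ latent variables. We use a fixed number $J$ of analytic scores and a kernel $(1-t^2)^\mu$. At almost every point the exponent cannot exceed $\sigma=\min(2q+2,m+1+\alpha)$. Here $m$ and $q$ are read from the Taylor expansions of the scores, and $\alpha$ is the Hölder smoothness of the observation probability. The exponent $\sigma$ is attained if $\alpha\le1$, if $2q\le m+1$ (in particular if $d=1$), and on a family of extremal designs. For the curves simulated by Almanjahie, Alahmari and Laksaci, it lies between $J+1$ and $J+2$ almost everywhere, in every basis. In mean absolute error, with the latent variable truncated, the exponent for the same curves is at most 3 for every $J$, and equals 3 for large $J$.

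**Mathematics Subject Classification (2020).** 62G07, 62G20, 62R10, 41A25

**Keywords.** functional data analysis, local linear method, k nearest neighbors, conditional density, missing at random, least space, lower bound

## 1. Introduction

Local linear smoothing of a Hilbertian regressor goes back to Baíllo and Grané [2] and Berlinet et al. [3]. Chikr Elmezouar et al. [9] combined it with k nearest neighbors (kNN) bandwidths to estimate a conditional density. Almanjahie et al. [1] extended this to responses missing at random (MAR). With $J$ basis coefficients (scores), $k$ neighbors of the regressor and $l$ neighbors of the response, their Theorem 1 states the almost complete rate

$$J^{-v}+\Big(\frac ln\Big)^{\gamma}+\phi_x^{-1}\Big(\frac kn\Big)^{2}+\sqrt{\frac{n\log n}{lk}},\tag{1.1}$$

where $\phi_x$ is the small ball function. They simulate curves generated by one normal variable, and fit up to twelve scores without regularization. The scores are then almost collinear in every small ball. We show that this changes the exponent 2 in (1.1).

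The usual analyses stop at order two. Ferraty and Nagy [11] obtain a bias $O(h^2)$ plus a truncation term, under a nondegeneracy condition that fails on a $d$-dimensional design once $J>d$. Bickel and Li [5] and Cheng and Wu [8] obtain $O(h^2)$ on manifolds. Higher orders are obtained by fitting polynomials; see [5, 14].

It is known that curvature can help a linear fit, and the two closest works concern this. Wu and Wu [21] showed that weakly regularized locally linear embedding depends on the second fundamental form and sometimes yields a fourth order operator. Liu et al. [15] computed local linear fits on Euclidean curves and hypersurfaces under uniform sampling, and found an intercept error of order four on a parabola. Our main tool is the least space of de Boor and Ron [6], which governs the best local approximation by a finite-dimensional space of functions.

In this paper, the regressor is a smooth embedding of $d$ latent variables, $J$ is fixed, the scores are analytic, the kernel is $(1-t^2)^\mu$, and $k,l$ are deterministic. We prove three results.

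- Theorem 1 bounds the order at almost every point by an explicit number $\sigma$, which involves the smoothness $\alpha$ of the missingness mechanism. It shows that $\sigma$ is the exact order if $d=1$, and in every dimension if $\alpha\le 1$. The latter case includes the continuity assumption of [1].
- Theorem 2 constructs designs that attain $\sigma$ for every $\alpha$ and every least space that can occur at a regular point. A least squares fit can thus have twice the order of the best local approximation by the scores.
- Theorem 3 treats the curves simulated in [1]. Their order grows with $J$ at almost every point. In mean absolute error, with a truncated latent variable, it stops at 3.

Section 2 gives the framework. Section 3 contains the general results, and Section 4 treats the simulation model of [1]. Section 5 concludes. The lemmas are proved in the appendix.

## 2. The curved functional data framework

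Let $\mathcal F$ be a separable Hilbert space with orthonormal basis $(v_j)$, and let $U\subset\mathbb R^d$ be open and connected. The regressor is $X=\chi(W)$, where $\chi:U\to\mathcal F$ is injective and $C^\infty$, and $W$ has a positive $C^\infty$ density $p$ on $U$. We fix $J\ge0$, assume that the scores $c_j(w)=\langle\chi(w),v_j\rangle$, $j\le J$, are real analytic, and put

$$\mathcal C=\operatorname{span}(1,c_1,\dots,c_J).$$

We estimate at $x=\chi(w_0)$, with $w_0$ in a compact set $I$. This set is a single point except in Section 4.2. It lies in an open ball $\mathcal N$ whose closure is in $U$. Throughout, $C$ denotes a generic positive constant. We assume

$$\|\chi(w)-\chi(w_0)\|\ge C^{-1}\min(|w-w_0|,1),\qquad w\in U,\ w_0\in I.\tag{2.1}$$

This holds whenever $\chi$ is an embedding, and it gives $\phi_x^{-1}(k/n)\asymp(k/n)^{1/d}$.

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $\mathbb P(\delta=1\mid X,Y)=P(W)$. Let $\varphi(t|w)$ be the density of $Y$ given $X=\chi(w)$. Fix $y\in\mathbb R$, $\gamma\in(0,2]$ and $L\ge10$. For $s>0$ and $\alpha\ge0$, the model $\mathcal M(s,\alpha)$ consists of the pairs $(\varphi,P)$ such that, for all $w\in U$ and $|t|\le1$,

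$$L^{-1}\le P(w)\le1,\qquad\|P\|_{C^\alpha(\mathcal N)}\le L,\tag{2.2}$$

$$L^{-1}\le\varphi(y+t|w)\le L,\qquad\|\varphi(y+t|\cdot)\|_{C^s(\mathcal N)}\le L,\tag{2.3}$$

$$|\varphi(y+t|w)+\varphi(y-t|w)-2\varphi(y|w)|\le L|t|^\gamma.\tag{2.4}$$

Here $C^0$ means continuous. For $s>0$, $C^s$ means that the derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$.

Let $K(t)=(1-t^2)^\mu\mathbb 1_{[0,1)}(t)$ with $\mu\ge0$. The case $\mu=1$ is the quadratic kernel used in the simulations of [1]. Let $H$ be an even Lipschitz probability density supported in $[-1,1]$, and put $H_\ell=\ell^{-1}H(\cdot/\ell)$.

Let $h_k$ be the distance from $x$ to the $k$th nearest $X_i$, and $\ell_l$ the distance from $y$ to the $l$th nearest observed response. (In [1] all responses are counted; our proofs cover that choice too.) The estimator is $\varphi_n(y|x)=\hat c(w_0)$, where $\hat c$ minimizes

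$$\sum_{i=1}^n\big(H_{\ell_l}(y-Y_i)-c(W_i)\big)^2\,\delta_iK\big(\|X_i-x\|/h_k\big),\qquad c\in\mathcal C.$$

We set it to 0 if this does not determine it. It is the intercept of the linear fit on the scores of $X_i-x$, as in [1], so it requires no knowledge of $\chi$, $W_i$ or $d$.

Deterministic sequences $(k,l)$ are *admissible* if $k/n\to0$, $l/n\to0$ and $kl/(n\log n)\to\infty$. Put

$$D_n(w_0)=\varphi_n(y|x)-\varphi(y|w_0),\qquad e_n=(l/n)^\gamma+\sqrt{n/(kl)}.$$

We say that the estimator *has order $s$ at $w_0$* if, for some $C$, all admissible $(k,l)$, all large $n$ and $1\le\tau\le kl/(Cn)$,

$$\sup_{\mathcal M(s,\alpha)}\mathbb P\Big(|D_n(w_0)|>C\Big\{\Big(\frac kn\Big)^{s/d}+\Big(\frac ln\Big)^\gamma+\sqrt{\frac{\tau n}{kl}}\Big\}\Big)\le Ce^{-\tau}.\tag{2.5}$$

Taking $\tau=2\log n$ gives (1.1) almost completely, with $s$ in place of 2 and without the term $J^{-v}$.

## 3. The order of the kNN local linear estimator

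### 3.1. General designs

Let $\Pi_j$ denote the polynomials of degree at most $j$ on $\mathbb R^d$, and $\mathcal H_j$ the homogeneous ones of degree $j$. By (2.1) and the Morse lemma, there is a smooth local chart $\psi$ with

$$\psi(0)=w_0,\qquad\|\chi(\psi(u))-x\|=|u|.$$

The *least space* $V$ at $w_0$ is the span of the lowest order homogeneous Taylor terms at 0 of the functions $c\circ\psi$, $c\in\mathcal C$. It is graded, that is, spanned by homogeneous polynomials. It depends on $\psi$ only up to an orthogonal map, and $\dim V=\dim\mathcal C\le J+1$. Define

$$m=\max\{j:\Pi_j\subset V\},\qquad q=\max\{j:|z|^{2j}\in V\},\qquad\sigma=\min(2q+2,\ m+1+\alpha).$$

Let $\mathcal C_j(w)$ be the set of elements of $\mathcal C$ whose derivatives of order less than $j$ vanish at $w$. We call $w_0$ *regular* if each $\dim\mathcal C_j(w)$ is constant near $w_0$.

**Theorem 1.** Under the conditions of Section 2, let $w_0$ be regular.

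(i) The estimator has order $s$ at $w_0$ for every $s\le\min(\sigma,\,2\lceil m/2\rceil+2)$.

(ii) For every $s>0$ there is $C$ such that, for all admissible $(k,l)$,

$$\liminf_{n\to\infty}\ \sup_{\mathcal M(s,\alpha)}\mathbb P\Big(|D_n(w_0)|\ge C^{-1}\big\{(k/n)^{\sigma/d}+e_n\big\}\Big)>0.$$

In particular, the largest order is exactly $\sigma$ if $\alpha\le1$, if $2q\le m+1$, or if $d=1$.

**Proof:** The proof rests on five lemmas. Let $\nu(dz)=K(|z|)\,dz$, and let $\kappa\in V$ be defined by $\int\kappa Q\,d\nu=Q(0)$ for all $Q\in V$. For a function $f$ on $U$, the population bias is

$$B_h(f,P)=\tilde c(w_0)-f(w_0),\qquad\tilde c=\arg\min_{c\in\mathcal C}\int(f-c)^2K(\|\chi-x\|/h)\,Pp\,dw.$$

Let $\mathcal B_s(h,w_0)$ be the supremum of $|B_h(f,P)|$ over $\|f\|_{C^s(\mathcal N)}\le1$ and $P$ satisfying (2.2). We call $f$ a *test function* if it is smooth, $\sup_U|f|\le1/10$ and $\|f\|_{C^s(\mathcal N)}\le1/10$.

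**Lemma 1.** The points that are not regular lie in a closed Lebesgue null set, which is discrete if $d=1$. At a regular point, $V$ is closed under differentiation.

**Lemma 2.** At a regular point, $\int\kappa Q\,d\nu=Q(0)$ for all $Q\in\Pi_{2q+1}$, and $\int\kappa\,|z|^{2q+2}d\nu\ne0$.

**Lemma 3.** The following hold uniformly in $w_0\in I$, regular or not. There is a deterministic $\bar h\asymp(k/n)^{1/d}$ with $h_k/\bar h\to1$ in probability, and:

(i) Inequality (2.5) holds with $(k/n)^{s/d}$ replaced by $\bar h^s+\sup_{\bar h/2\le h\le2\bar h}\mathcal B_s(h,w_0)$.

(ii) For each test function $f$ there are conditional densities $\varphi_+$ and $\varphi_-$ satisfying (2.3) and (2.4) such that, uniformly in $t\ge0$ and in $P$ satisfying (2.2),

$$\sum_\pm\mathbb P_{\varphi_\pm,P}\big(D_n(w_0)\ge t+C^{-1}e_n\big)\ge\tfrac13\,\mathbb P\big(|B_{h_k}(f,P)|\ge t\big)-o(1).$$

**Lemma 4.** At a regular point, $\mathcal B_s(h,w_0)=O(h^s)$ for $s\le\min(\sigma,2\lceil m/2\rceil+2)$.

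**Lemma 5.** At a regular point, there are a test function $f$ and $\epsilon_0>0$ with the following property. For every small $\bar h$ there are $P_0,P_1$ satisfying (2.2) such that

$$\max_{i=0,1}|B_h(f,P_i)|\ge C^{-1}\bar h^{\sigma}\quad\text{whenever }|h/\bar h-1|\le\epsilon_0.$$

Part (i) follows from Lemmas 3(i) and 4. The law of $h_k$ does not depend on $P$. Hence, by Lemma 5, for large $n$ one of the $P_i$ satisfies $\mathbb P(|B_{h_k}(f,P_i)|\ge C^{-1}\bar h^\sigma)\ge1/3$. Lemma 3(ii) then gives part (ii).

If $\alpha\le1$ or $2q\le m+1$, then $\sigma\le2\lceil m/2\rceil+2$. If $d=1$, Lemma 1 gives $V=\Pi_m$, so $2q\le m$. ■

For example, on the sphere $S^d\subset\mathbb R^{d+1}$ with $d\ge2$ and $J=d+1$, we have $V=\Pi_1+\mathbb R|z|^2$. The exact order is $\min(4,2+\alpha)$, so here the smoothness of the missingness mechanism decides the rate.

**Corollary 1.** Let $r_n(s)=n^{-1/(2+d/s+1/\gamma)}$. If the estimator has order $s$ at $w_0$, then for suitable $(k,l)$ it attains $r_n(s)$ in probability, and this is the minimax rate over $\mathcal M(s,\alpha)$. If $w_0$ is regular and $s>\sigma$, no admissible $(k,l)$ gives a rate faster than $r_n(\sigma)$.

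### 3.2. Extremal designs

The next result shows that Theorem 1(ii) is the best possible bound in terms of the least space.

**Theorem 2.** Let $V^*\ni1$ be a finite-dimensional graded space of polynomials that is closed under differentiation. There are a design and a basis as in Section 2, with $J=\dim V^*-1$, such that every point is regular with least space $V^*$. For every $\alpha\ge0$, the largest order at every point is exactly $\sigma$.

**Proof:** Let $U$ be the open unit ball, $T$ the ball of radius 2, and $\mathcal F=L^2(T)$. Take a nonzero radial $C^\infty$ function $\Psi\ge0$ supported in $U$, and let the regressor be the randomly located peak

$$X(t)=\Psi(t-W).$$

Let $v_1,\dots,v_J$ be an orthonormal basis of the elements of $V^*$ with mean zero on $T$, and complete it to a basis of $\mathcal F$.

The space $V^*$ is translation invariant. Hence $v\mapsto\int\Psi(t)v(\cdot+t)\,dt$ maps $V^*$ into itself. This map is a positive multiple of the identity plus a map that lowers the degree, so it is bijective and preserves the constants. It sends $v_j$ to $c_j$, and therefore $\mathcal C=V^*$.

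By Whitney's theorem [20], a smooth even function of $r$ is a smooth function of $r^2$. Thus $\|\chi(w)-\chi(w_0)\|^2=\rho(|w-w_0|^2)$ with $\rho$ smooth. Moreover $\rho'(0)=\|\partial_1\Psi\|^2>0$, and $\rho$ vanishes only at 0. So (2.1) holds, and every point is regular with $V=V^*$. The theorem now follows from Theorem 1(ii), Lemma 3(i) and the next lemma.

**Lemma 6.** For this design, $\mathcal B_s(h,w_0)=O(h^s)$ for every $s\le\sigma$. ■

**Corollary 2.** Put $q_0=\lceil s/2\rceil-1$, $m_0=\max(q_0,\lceil s-\alpha\rceil-1)$ and

$$J^*=\binom{m_0+d}{d}+\binom{2q_0-m_0-1+d}{d}-1,$$

where the second binomial coefficient is 0 if $2q_0\le m_0$. If $J<J^*$, then $\sigma<s$ at every regular point of every design of Section 2. If $J=J^*$, some design has order $s$ at every point.

Thus order four needs $\binom{d+3}{3}-1$ scores when $P$ is only continuous, and $d+1$ scores when $\alpha\ge2$. If $V^*$ is spanned by the derivatives of $|z|^{2q}$ and $d\ge2$, then $m=q$. For $\alpha\ge q+1$ the order is then $2q+2$, although the scores approximate a general smooth function only to order $q+1$.

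## 4. The simulation model

The curves simulated in [1, Section 4.1] are, in $\mathcal F=L^2[0,1]$,

$$X(t)=F(Wt),\qquad F(z)=\frac{z}{1+\cos\pi z+z^2},\tag{4.1}$$

with $W$ standard normal. For large $L$, the response and missingness models used there belong to $\mathcal M(s,\alpha)$, for any given $s$ and $\alpha$.

**Theorem 3.** Consider (4.1) with any orthonormal basis of $L^2[0,1]$ and any fixed $J$.

(i) Let $W$ be standard normal. For all $w_0$ outside a discrete set, the largest order is exactly

$$J+1\quad(J\text{ odd}),\qquad J+1+\min(\alpha,1)\quad(J\text{ even}).$$

(ii) Let $W$ be standard normal conditioned on $|W|<A$. Let $I=[-A_0,A_0]$ with $0<A_0<A$, and put

$$\mathrm{MAE}_n=\sup_{\mathcal M(s,\alpha)}\int_I\mathbb E\min\big(|D_n(w)|,1\big)\,dw.$$

For all $s$, $\alpha$, all admissible $(k,l)$ and large $n$,

$$\mathrm{MAE}_n\ge C^{-1}\{(k/n)^3+e_n\}.$$

There is $J_0$, depending on the basis and on $A_0$, such that $\mathrm{MAE}_n\le C\{(k/n)^3+e_n\}$ whenever $J\ge J_0$ and $s\ge3$.

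### 4.1. Pointwise error

**Lemma 7.** For (4.1), the scores are odd and analytic, and $1,c_1,\dots,c_J$ are linearly independent. Condition (2.1) holds at every $w_0\ne0$ when $U=\mathbb R$, and on $I$ when $U=(-A,A)$.

**Proof of Theorem 3(i):** By Lemmas 1 and 7, $V=\Pi_J$ outside a discrete set. Hence $m=J$ and $q=\lfloor J/2\rfloor$, and Theorem 1 applies. ■

The values $J=2,5,8,11,12$ tried in [1] therefore give the orders $4,6,10,12,14$ when $\alpha\ge1$.

### 4.2. Mean absolute error

The criterion reported in [1] is an average of absolute errors. For such a criterion the exceptional points matter. All scores are odd, so near $w=0$ the fit cannot reproduce $w^2$, however large $J$ is.

**Lemma 8.** Consider the setting of Theorem 3(ii), with $h$ small.

(i) Let $f$ be smooth and even with $f''(0)\ne0$, and let $P$ be continuous and positive. Then $|B_h(f,P)|\ge C^{-1}h^2$ for $|w_0|\le C^{-1}h$.

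(ii) There is $J_0$ such that, for each $J\ge J_0$, there are finitely many points $w_i\in I$ with

$$\mathcal B_3(h,w_0)\le Ch^3+C\sum_i\min\Big(h^2,\frac{h^4}{(w_0-w_i)^2}\Big),\qquad w_0\in I.$$

**Proof of Theorem 3(ii):** Take $f(w)=\epsilon w^2$ with $\epsilon$ small, and $P=1/2$. Apply Lemma 3(ii) with $t=C^{-1}(k/n)^2$ when $|w_0|\le C^{-1}k/n$, using Lemma 8(i), and with $t=0$ otherwise. This gives

$$\sum_\pm\mathbb E_{\varphi_\pm,P}\min(|D_n(w_0)|,1)\ge C^{-1}\big\{(k/n)^2\,\mathbb 1(|w_0|\le C^{-1}k/n)+e_n\big\}.$$

Integration over $I$ yields the lower bound.

For the upper bound we may take $s=3$. Integrating the tail bound of Lemma 3(i) gives

$$\mathbb E\min(|D_n(w_0)|,1)\le C\Big\{\bar h^3+\sup_{\bar h/2\le h\le2\bar h}\mathcal B_3(h,w_0)+e_n\Big\}.$$

The bound of Lemma 8(ii) increases with $h$, and its integral over $I$ is $O(h^3)$. ■

The regression function used in [1] is even in $w$ and equals $1-w^2/12+O(w^4)$. Lemma 8(i) therefore applies to the simulated conditional density itself, for every $y\ne1$.

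## 5. Conclusion and prospects

On the designs of Section 2, the bias exponent of the kNN local linear estimator depends on the geometry of the scores and on the smoothness of the missingness mechanism. For the curves of [1], the exponent 2 in (1.1) can be raised to at least $J+1$ almost everywhere, but only to 3 in the mean absolute error of Theorem 3.

One case of Theorem 1 remains open. When $d\ge2$, $\alpha>1$ and $2q>m+1$, its two bounds may differ, and we have closed the gap only for the designs of Theorem 2. The results are asymptotic and concern curves observed without noise. They do not cover other kernels, a growing $J$, or data-driven $(k,l)$. Since the gain comes from nearly collinear scores, it would be useful to know how much noise or ridge regularization it tolerates.

## References

[1] I.M. Almanjahie, W.M. Alahmari and A. Laksaci, *The k nearest neighbors local linear estimator of functional conditional density when there are missing data*, Hacet. J. Math. Stat. **51** (3), 914-931, 2022.

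[2] A. Baíllo and A. Grané, *Local linear regression for functional predictor and scalar response*, J. Multivariate Anal. **100**, 102-111, 2009.

[3] A. Berlinet, A. Elamine and A. Mas, *Local linear regression for functional data*, Ann. Inst. Statist. Math. **63**, 1047-1075, 2011.

[4] G. Biau and L. Devroye, *Lectures on the Nearest Neighbor Method*, Springer, 2015.

[5] P.J. Bickel and B. Li, *Local polynomial regression on unknown manifolds*, IMS Lecture Notes Monogr. Ser. **54**, 177-186, 2007.

[6] C. de Boor and A. Ron, *On multivariate polynomial interpolation*, Constr. Approx. **6**, 287-302, 1990.

[7] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[8] M.-Y. Cheng and H.-T. Wu, *Local linear regression on manifolds and its geometric interpretation*, J. Amer. Statist. Assoc. **108**, 1421-1434, 2013.

[9] Z. Chikr Elmezouar, I.M. Almanjahie, A. Laksaci and M. Rachdi, *FDA: strong consistency of the kNN local linear estimation of the functional conditional density and mode*, J. Nonparametr. Stat. **31**, 175-195, 2019.

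[10] C.F. Dunkl and Y. Xu, *Orthogonal Polynomials of Several Variables*, 2nd ed., Cambridge University Press, 2014.

[11] F. Ferraty and S. Nagy, *Scalar-on-function local linear regression and beyond*, Biometrika **109**, 439-455, 2022.

[12] P. Griffiths and J. Harris, *Algebraic geometry and local differential geometry*, Ann. Sci. École Norm. Sup. **12**, 355-452, 1979.

[13] S. Izumi, *Spaces of polynomial functions of bounded degrees on an embedded manifold and their duals*, Ann. Polon. Math. **113**, 1-42, 2015.

[14] M. Jirak, A. Kneip, A. Meister and M. Pahl, *Nonparametric local polynomial regression for functional covariates*, arXiv:2504.05819, 2025.

[15] L. Liu, J. He and R. Tsai, *Linear regression on manifold structured data: the impact of extrinsic geometry on solutions*, arXiv:2307.02478, 2023.

[16] R. Remmert, *Classical Topics in Complex Function Theory*, Springer, 1998.

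[17] B. Reznick, *Sums of even powers of real linear forms*, Mem. Amer. Math. Soc. **96** (463), 1992.

[18] D. Ruppert and M.P. Wand, *Multivariate locally weighted least squares regression*, Ann. Statist. **22**, 1346-1370, 1994.

[19] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[20] H. Whitney, *Differentiable even functions*, Duke Math. J. **10**, 159-160, 1943.

[21] H.-T. Wu and N. Wu, *Think globally, fit locally under the manifold setup: asymptotic analysis of locally linear embedding*, Ann. Statist. **46**, 3805-3837, 2018.

## Appendix

We call $\{w:\|\chi(w)-x\|<h\}$ the *window* of radius $h$. By (2.1), for small $h$ it lies in $\{|w-w_0|\le Ch\}$.

**Proof of Lemma 1.** This is the classical prolongation property of fundamental forms [12]; see also [13]. We give the argument.

By analyticity, $\mathcal C_{j_0}(w)=\{0\}$ for some $j_0$ and some $w$. For each $1\le j\le j_0$, consider the matrix of derivatives of order less than $j$ of a basis of $\mathcal C$. Choose a minor of largest size that is not identically zero. Every point outside the zero set of the product of these analytic functions is regular. This proves the first claim.

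Let $w_0$ be regular and $c\in\mathcal C_j(w_0)$, with $j\ge1$. By constancy of rank, there is a smooth family $c_w\in\mathcal C_j(w)$ with $c_{w_0}=c$. For $|\beta|<j$, differentiating the identity $(\partial^\beta c_w)(w)=0$ in $w_i$ gives

$$\partial^\beta\dot c(w_0)+\partial^\beta\partial_ic(w_0)=0,\qquad\dot c=\partial c_w/\partial w_i\big|_{w=w_0}\in\mathcal C.$$

So $-\dot c$ and $\partial_ic$ have the same Taylor polynomial of degree $j-1$. Hence $\partial_i$ maps the degree $j$ term of $c$ to the degree $j-1$ term of an element of $\mathcal C_{j-1}(w_0)$. Passing to the chart $\psi$ changes these leading terms by a linear substitution, which preserves closure under differentiation.

**Proof of Lemma 2.** Let $\mathcal O_j$ be the orthogonal complement of $\Pi_{j-1}$ in $\Pi_j$, in $L^2(\nu)$. With $\mathcal E=z\cdot\nabla$, consider the classical operator [10]

$$\mathcal LQ=\Delta Q-\mathcal E^2Q-(2\mu+d)\mathcal EQ=(1-|z|^2)^{-\mu}\operatorname{div}\big((1-|z|^2)^\mu(\nabla Q-z\,\mathcal EQ)\big).$$

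The divergence form shows that $\mathcal L$ is symmetric on polynomials in $L^2(\nu)$. It preserves each $\Pi_j$, and so it acts on $\mathcal O_j$ as the scalar $-j(j+2\mu+d)$. These scalars are distinct. Since $V$ is graded and closed under differentiation, $\mathcal LV\subset V$. Therefore

$$V=\bigoplus_j(V\cap\mathcal O_j).\tag{A.1}$$

Let $\kappa_j\in\mathcal O_j$ represent evaluation at 0 on $\mathcal O_j$. It is invariant under orthogonal maps, so it is a polynomial in $|z|^2$. In particular it vanishes for odd $j$.

For $j=2i$, let $R_i$ be the orthogonal polynomial of degree $i$ for the image of $\nu$ under $z\mapsto|z|^2$. Then $R_i(|z|^2)\in\mathcal O_{2i}$. Also $R_i(0)\ne0$, because the zeros of $R_i$ lie in $(0,1)$. Thus $\kappa_{2i}$ is nonzero and has degree $2i$.

Applying $\Delta$ repeatedly shows that $|z|^{2i}\in V$ for all $i\le q$. Hence $\kappa_j\in V$ for $j\le2q+1$. Since $V$ is graded, $\kappa_{2q+2}\notin V$.

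By (A.1), the component of $\kappa$ in $\mathcal O_j$ is the projection of $\kappa_j$ onto $V\cap\mathcal O_j$. This proves the first claim, and also

$$\int\kappa\,\kappa_{2q+2}\,d\nu<\int\kappa_{2q+2}^2\,d\nu=\kappa_{2q+2}(0).$$

Since $\kappa_{2q+2}$ is a multiple of $|z|^{2q+2}$ plus an element of $\Pi_{2q}$, the second claim follows.

**Proof of Lemma 3.**

*Bandwidths.* By Taylor's formula and (2.1), $\phi_x(h)=a(w_0)h^d(1+o(1))$ uniformly on $I$, with $a$ continuous and positive. Define $\bar h$ and $\bar\ell$ by

$$a(w_0)\bar h^d=k/n,\qquad\mathbb P(\delta=1,|Y-y|\le\bar\ell)=l/n.$$

On $(0,1)$, the derivative of $\ell\mapsto\mathbb P(\delta=1,|Y-y|\le\ell)$ lies in $[2L^{-2},2L]$. So $\bar\ell\asymp l/n$. For each $\epsilon>0$, Chernoff's bound gives

$$\mathbb P\big(|h_k/\bar h-1|>\epsilon\ \text{ or }\ |\ell_l/\bar\ell-1|>\epsilon\big)\le C\exp(-\min(k,l)/C_\epsilon).$$

Note that $\min(k,l)\ge kl/n$.

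*Weights.* Let $\mathbb E_h$ denote expectation given $\|X-x\|<h$, and write $K$ for $K(\|X-x\|/h)$. We claim that, for small $h$,

$$\sup_{\text{window}}c^2\le C\,\mathbb E_h[\delta Kc^2(W)],\qquad c\in\mathcal C.\tag{A.2}$$

Fix a norm on $\mathcal C$. By analyticity and compactness, there is $N$ such that $\max_{|\beta|\le N}|\partial^\beta c(w_0)|\ge C^{-1}\|c\|$ for all $w_0\in I$. The Taylor polynomial of degree $N$ of $z\mapsto c(w_0+hz)$ thus has norm at least $C^{-1}h^N\|c\|$. The remainder is $O(h^{N+1}\|c\|)$ on bounded sets. The rescaled window lies in $\{|z|\le C\}$, and $K\ge C^{-1}$ on $\{|z|\le C^{-1}\}$. Equivalence of norms on $\Pi_N$ now gives (A.2).

Let $b$ be a vector whose entries form an orthonormal basis of $\mathcal C$ for $\mathbb E_h[\delta K\,\cdot\,]$. By (A.2), $b$ is bounded on the window. Also $B_h(f,P)=b(w_0)^\top\mathbb E_h[\delta Kbf]-f(w_0)$. Consequently

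$$|B_h(f,P)|\le C\inf_{c\in\mathcal C}\ \sup_{\text{window}}|f-c|.\tag{A.3}$$

The normal equations in this basis also show the following stability property:

(S) Multiplying the weight $Pp$ by a factor $1+O(\epsilon)$, with $\epsilon$ small, changes $B_h(f,P)$ by $O(\epsilon\sup_{\text{window}}|f|)$.

The variable $\|X-x\|$ has no atoms near 0. Given $h_k=h$, the $k-1$ pairs $(W_i,\delta_i)$ in the window are therefore independent with the law defining $\mathbb E_h$; see [4] for this standard device. By Hoeffding's inequality, their Gram matrix $\hat M$ satisfies $\|\hat M-\mathrm{Id}\|\le C\sqrt{\tau/k}\le1/2$ with probability at least $1-Ce^{-\tau}$. On this event,

$$\varphi_n(y|x)=\sum_i\omega_iH_{\ell_l}(y-Y_i),\qquad\omega_i=(k-1)^{-1}b(w_0)^\top\hat M^{-1}b(W_i)\,\delta_iK_i.$$

We have $\sum\omega_i=1$ and $|\omega_i|\le C/k$, and fewer than $k$ weights are nonzero. For each fixed bounded $f$, Hoeffding's inequality also gives, with probability at least $1-Ce^{-\tau}$,

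$$\sum_i\omega_if(W_i)-f(w_0)=B_{h_k}(f,P)+O(\sqrt{\tau/k}).\tag{A.4}$$

*Noise.* Put $\varphi_\ell(w)=\int H(t)\varphi(y-\ell t|w)\,dt$ and

$$Z(\ell)=\sum_i\omega_i\{H_\ell(y-Y_i)-\varphi_\ell(W_i)\}.$$

Condition on all the $(W_i,\delta_i)$, on the event above. By MAR, the $Y_i$ are independent with densities $\varphi(\cdot|W_i)$. The function $Z$ is Lipschitz. For $\bar\ell/2\le\ell\le2\bar\ell$, the summands of $Z(\ell)$ and of $\bar\ell Z'(\ell)$ are centered and bounded by $C/(k\bar\ell)$. Their total variance is at most $C/(k\bar\ell)$.

Bernstein's inequality bounds the $L^\tau$ norms of both sums by $C\sqrt{\tau/(k\bar\ell)}$, for $1\le\tau\le k\bar\ell$. By Minkowski's integral inequality, for $\epsilon\le1/2$,

$$\Big\|\sup_{|\ell/\bar\ell-1|\le\epsilon}|Z(\ell)-Z(\bar\ell)|\Big\|_{L^\tau}\le C\epsilon\sqrt{\tau/(k\bar\ell)}.\tag{A.5}$$

Markov's inequality now gives $|Z(\ell_l)|\le C\sqrt{\tau n/(kl)}$ with probability at least $1-Ce^{-\tau}$.

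*Proof of (i).* Write

$$D_n=Z(\ell_l)+\Big\{\sum_i\omega_i\varphi_{\ell_l}(W_i)-\varphi_{\ell_l}(w_0)\Big\}+\{\varphi_{\ell_l}(w_0)-\varphi(y|w_0)\}.$$

The last term is $O(\ell_l^\gamma)$, by (2.4) and the evenness of $H$. In the middle term, replace $\varphi_{\ell_l}$ by its Taylor polynomial of degree less than $s$, at a cost $O(h_k^s)$. Its coefficients are bounded uniformly in $\ell_l$. Applying (A.4) to the finitely many monomials $(w-w_0)^\beta$, $|\beta|<s$, proves (i).

*Proof of (ii).* Let $\varphi_0(t)=\frac15+\frac1{20}|t-y|^\gamma$ on $[y-1,y+1]$. Spread the remaining mass, which is at least $1/2$, uniformly over $(y+1,y+3]$. Let $\zeta$ equal 1 on the first interval, $-1$ on the second, and 0 elsewhere. Then

$$\varphi_\pm(t|w)=\varphi_0(t)\pm f(w)\zeta(t)$$

are densities satisfying (2.3) and (2.4). By (A.4), (A.5) and $\ell_l/\bar\ell\to1$,

$$D_n=\pm B_{h_k}(f,P)+\frac{\ell_l^\gamma}{20}\int|t|^\gamma H(t)\,dt+Z(\bar\ell)+o_{\mathbb P}\big((k\bar\ell)^{-1/2}\big).$$

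Since $\sum\omega_i^2\ge1/k$, the conditional variance of $Z(\bar\ell)$ is at least $1/(Ck\bar\ell)$. Its summands are $O(1/(k\bar\ell))$, and $k\bar\ell\to\infty$. By the Berry–Esseen theorem, $Z(\bar\ell)\ge C^{-1}(k\bar\ell)^{-1/2}$ with conditional probability at least $1/3$ for large $n$. Finally, $B_{h_k}(f,P)$ depends only on the $W_i$, whose law is the same under both signs. Summing over the signs gives (ii).

**Proof of Lemma 4.** Choose a basis $(b_i)$ of $\mathcal C$ such that the lowest order terms $Q_i\in\mathcal H_{n_i}$ of the $b_i\circ\psi$ form a basis of $V$. The functions

$$b_{i,h}(z)=h^{-n_i}b_i(\psi(hz))$$

are smooth in $(h,z)$, also for $h\le0$, and $b_{i,0}=Q_i$. Put $g=(Pp)\circ\psi\cdot|\det D\psi|$. Let $\kappa_h\in\operatorname{span}(b_{i,h})$ represent evaluation at 0 for the measure $g(hz)\nu(dz)$. Then

$$B_h(f,P)=\int\kappa_h(z)f(\psi(hz))g(hz)\,\nu(dz)-f(w_0).\tag{A.6}$$

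The Gram matrix of the $Q_i$ is invertible. Hence, for fixed continuous $P$, $\kappa_h(z)g(hz)\to\kappa(z)$ uniformly on the unit ball.

*Reduction.* Since $\Pi_m\subset V$, every element of $\Pi_m$ is the Taylor polynomial of degree $m$ of some $c\circ\psi$; one matches the degrees in turn. Subtracting $c$ from $f$ does not change $B_h$. By (A.3), at a cost $O(h^s)$ we may therefore assume that $f\circ\psi$ is a polynomial with bounded coefficients and with monomials of degrees in $[m+1,s)$.

If $s\le m+1$, we are done. Otherwise $\alpha>0$ and $2q+2>m+1$. By (S), replacing $g$ by its Taylor polynomial $G$ of degree less than $\alpha$ costs $O(h^{m+1+\alpha})=O(h^s)$. The coefficients of $G$ are bounded, and $G(0)\ge C^{-1}$.

*Parity.* After this reduction, (A.6) is a smooth function of $h$ near 0, with uniformly bounded derivatives. Changing $h$ to $-h$ reflects the least squares problem through the origin, so this function is even. This is the usual parity argument for local polynomials [18].

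The expansion starts with $h^{m+1}\int\kappa f_{m+1}\,d\nu$, where $f_{m+1}$ is the term of degree $m+1$ of $f\circ\psi$. This integral is 0 by Lemma 2. The function is thus $O(h^{m+2})$, and by evenness it is $O(h^{2\lceil m/2\rceil+2})$.

**Proof of Lemma 5.** Take $P_0=1/2$. By linearity, we may ignore the small factor that turns $f$ into a test function.

Suppose first that $\sigma=2q+2$. Take $P_1=P_0$ and $f\circ\psi=|u|^{2q+2}$ near 0. By (A.6),

$$h^{-2q-2}B_h(f,P_0)\to\int\kappa\,|z|^{2q+2}d\nu,$$

and the limit is nonzero by Lemma 2.

Suppose now that $\sigma=m+1+\alpha$. Choose $Q\in\mathcal H_{m+1}\setminus V$ and take $f\circ\psi=Q$ near 0. Let $R\ne0$ be the residual of the projection of $Q$ onto $V$ in $L^2(\nu)$. Let $\eta$ be smooth, compactly supported and equal to $\kappa R$ on the unit ball. Define

$$P_1(\psi(u))=\tfrac12\{1+\epsilon\bar h^\alpha\eta(u/\bar h)\},$$

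with $P_1=1/2$ elsewhere. For small $\epsilon$, this satisfies (2.2) uniformly in small $\bar h$.

Let $g_0$ be the weight for $P_0$, and $\kappa_h^{(1)}$ the kernel for $P_1$. Let $R_h(z)$ be the residual of the fit of $Q(hz)$ under $P_0$. Then $h^{-m-1}R_h\to R$ uniformly on the unit ball.

The difference of the two biases is the value at 0 of the fit of $R_h$ under $P_1$. Since $R_h$ is orthogonal to $\kappa^{(1)}_h$ under $P_0$,

$$B_h(f,P_1)-B_h(f,P_0)=\epsilon\bar h^\alpha\int\kappa_h^{(1)}(z)R_h(z)\,\eta(hz/\bar h)\,g_0(hz)\,\nu(dz).$$

We have $\kappa_h^{(1)}(z)g_0(hz)=\kappa(z)+O(\epsilon)+o(1)$. So the right side equals

$$\epsilon\bar h^\alpha h^{m+1}\Big\{\int(\kappa R)^2d\nu+O(\epsilon+\epsilon_0)+o(1)\Big\}.$$

The integral is positive, because $\kappa$ and $R$ are nonzero polynomials. Choosing $\epsilon$ and $\epsilon_0$ small completes the proof.

**Proof of Corollary 1.** Write $r=r_n(s)$. The choice $k\asymp nr^{d/s}$, $l\asymp nr^{1/\gamma}$ is admissible, and (2.5) gives the rate $r$.

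For the minimax bound, take $P=1$. Compare the density $\varphi_0$ from the proof of Lemma 3 with

$$\varphi_0(t)+\epsilon r\,\eta_1\big((w-w_0)r^{-1/s}\big)\,\eta_2\big((t-y)r^{-1/\gamma}\big).$$

Here $\eta_1,\eta_2$ are smooth and compactly supported, $\eta_1(0)=\eta_2(0)=1$, and $\int\eta_2=0$. For small $\epsilon$, both models lie in $\mathcal M(s,\alpha)$. They differ by $\epsilon r$ at $(y,w_0)$. The Kullback–Leibler divergence between the samples is $O(nr^{2+d/s+1/\gamma})=O(1)$, so the two-point bound [19, Theorem 2.2] applies.

The last claim follows from Theorem 1(ii), since $(k/n)^{\sigma/d}+e_n\ge C^{-1}r_n(\sigma)$ for all $k,l$.

**Proof of Lemma 6.** Use the coordinate $u=w-w_0$, and define $r\asymp h$ by $\rho(r^2)=h^2$. For small $h$ the window is $\{|u|<r\}$. On it, $K(\|\chi(w)-x\|/h)$ is a constant multiple of $K(|u|/r)\Theta_r(u)$, where

$$\Theta_r(u)=\Big(\int_0^1\rho'\big(tr^2+(1-t)|u|^2\big)dt\Big)^\mu.$$

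Near 0, this factor is bounded below and has derivatives bounded uniformly in $r$. We absorb it into the weight and make the reduction of Lemma 4. It remains to treat a polynomial $f$ and a polynomial weight $G$, both with bounded coefficients, where $G(0)\ge C^{-1}$. In the variable $z=u/r$, the fitting space is exactly $V$.

By (A.1), $V$ has an orthonormal basis $(E_i)$ in $L^2(\nu)$ with $E_i\in\mathcal O_{n_i}$. The coefficients $a$ of the fit solve $Ma=\beta$, where

$$M_{ij}=\int E_iE_j\,G(rz)\,d\nu,\qquad\beta_i=\int E_i\,(fG)(rz)\,d\nu.$$

Since $E_i\perp\Pi_{n_i-1}$,

$$M_{ij}=G(0)\mathbb 1_{i=j}+O\big(r^{\max(1,|n_i-n_j|)}\big),\qquad\beta_i=O(r^{n_i}).$$

Let $\Lambda=\operatorname{diag}(r^{n_i})$. The entries of $\Lambda^{-1}M\Lambda$ are $O(1)$ when $n_j<n_i$, and $G(0)\mathbb 1_{i=j}+O(r)$ otherwise. Up to $O(r)$, this matrix is triangular with diagonal $G(0)$, so its inverse is bounded. Hence $a_i=O(r^{n_i})$.

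The fitted polynomial $\tilde c(u)=\sum a_iE_i(u/r)$ therefore has bounded coefficients, and so does $S=(f-\tilde c)G$. The normal equation for $\kappa\in V$ and Lemma 2 give

$$0=\int\kappa(z)S(rz)\,\nu(dz)=S(0)+O(r^{2q+2}).$$

Thus $\tilde c(0)-f(0)=O(r^{2q+2})=O(h^s)$.

**Proof of Corollary 2.** Let $V_0$ be the span of $\Pi_{m_0}$ and of all derivatives, of every order $\ge 0$, of $|z|^{2q_0}$. The dimension count below is classical; see [17].

If $\xi$ is a standard normal vector, then $|z|^{2q_0}$ is a positive multiple of $\mathbb E\langle z,\xi\rangle^{2q_0}$. For nonzero $Q\in\mathcal H_i$ with $i\le q_0$, it follows that $Q(\partial)^2\Delta^{q_0-i}|z|^{2q_0}$ is a positive multiple of

$$\mathbb E\big[Q(\xi)^2|\xi|^{2q_0-2i}\big]>0.$$

So $Q\mapsto Q(\partial)|z|^{2q_0}$ is injective on $\mathcal H_i$. For $i=q_0$ it maps onto $\mathcal H_{q_0}$, and therefore the derivatives of $|z|^{2q_0}$ span a space containing $\Pi_{q_0}$. Counting the degrees above $m_0$ gives

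$$\dim V_0=\dim\Pi_{m_0}+\sum_{0\le i<2q_0-m_0}\dim\mathcal H_i=J^*+1.$$

If $\sigma\ge s$ at a regular point, then $q\ge q_0$ and $m\ge\lceil s-\alpha\rceil-1$. Lemma 1 gives $V\supset V_0$, so $J\ge J^*$. Conversely, $V^*=V_0$ has $\sigma\ge s$, and Lemmas 3(i) and 6 give order $s$ for the design of Theorem 2.

**Proof of Lemma 7.** The denominator of $F$ is positive on $\mathbb R$, and $F$ is odd. So the scores are odd and analytic.

The map $\chi$ is injective, since the curve $\chi(w)$ has slope $w/2$ at $t=0$. Its derivative $t\mapsto tF'(wt)$ is never the zero function. Also $\|\chi(w)\|\to0$ as $|w|\to\infty$, whereas $\chi(w_0)\ne0$ for $w_0\ne0$. These facts give (2.1) in both cases.

The denominator has a complex zero. Otherwise, by Hadamard's theorem, it would be of the form $e^{az+b}$, and being even it would be constant. Thus $F=\sum F_iz^i$ is meromorphic with a finite radius of convergence.

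Fabry's gap theorem [16] states that a power series whose exponents have density zero has its circle of convergence as a natural boundary. Hence $\{i:F_i\ne0\}$ does not have density zero, and so $\sum_{F_i\ne0}1/i=\infty$. By the Müntz theorem [7], this divergence implies that the corresponding monomials $t^i$ span a dense subspace of $L^2[0,1]$.

Suppose that $w\mapsto\langle\chi(w),v\rangle$ is constant. Its Taylor coefficients at 0 show that $\int_0^1t^iv(t)\,dt=0$ whenever $F_i\ne0$. Hence $v=0$, which proves the linear independence.

**Proof of Lemma 8.** (i) Since the scores are odd, $\mathcal C$ has a basis consisting of $b_0=1$ and functions $b_i(w)=w^{n_i}+o(w^{n_i})$ with distinct odd $n_i$. Put $r=h/\|\chi'(0)\|$, $w=rz$ and $w_0=r\theta$.

As $h\to0$, we have $r^{-n_i}b_i(rz)\to z^{n_i}$ locally uniformly. The kernel weight converges in $L^1$ to $K(|z-\theta|)$, uniformly for $|\theta|\le1$. Hence

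$$r^{-2}B_h(f,P)\to\tfrac12f''(0)\,\beta(\theta)$$

uniformly for $|\theta|\le1$. Here $\beta(\theta)$ is the error at $z=\theta$ of the least squares fit of $z^2$ by 1 and the $z^{n_i}$, with weight $K(|z-\theta|)$.

The function $\beta$ is continuous. At $\theta=0$, the odd monomials are orthogonal to 1 and to $z^2$, so $\beta(0)=\int z^2d\nu/\int d\nu>0$. This proves (i).

(ii) Since $\chi'$ never vanishes, compactness gives $J_0\ge3$ such that $(c_1',\dots,c_{J_0}')\ne0$ on $I$. Let $J\ge J_0$. For each $w_0\in I$, there is $c\in\mathcal C$ of bounded norm with $c(w_0)=0$ and $c'(w_0)=1$. Thus every $f$ with $\|f\|_{C^3(\mathcal N)}\le1$ can be written on the window as

$$f=c_f+a_f(w-w_0)^2+O(h^3),\qquad c_f\in\mathcal C,\quad|a_f|\le C.$$

By (A.3), it suffices to approximate $(w-w_0)^2$ by an element of $\mathcal C$. The zero function gives an error $O(h^2)$.

Fix $w_*\in I$. Since $\dim\mathcal C\ge4$, there are $b_0,\dots,b_3\in\mathcal C$ with $b_i(w_*+u)=u^{n_i}+o(u^{n_i})$ and distinct $n_i$. Put $t=w_0-w_*$. As $t\to0$, the functions $t^{-n_i}b_i(w_*+tz)$ converge to $z^{n_i}$, with all derivatives, on $[1/2,3/2]$.

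The Wronskian of these monomials at $z=1$ is a nonzero Vandermonde determinant. So, for small $t\ne0$, a combination of the rescaled functions with bounded coefficients equals $(z-1)^2+O(|z-1|^4)$.

With $w=w_*+tz$, we have $(w-w_0)^2=t^2(z-1)^2$. If $|t|\ge Ch$, the window lies in $\{|z-1|\le1/2\}$, and the approximation error on it is $O(h^4/t^2)$. If $|t|<Ch$, the error $O(h^2)$ is already of this order.

The error is therefore $O(\min(h^2,h^4/t^2))$ for $w_0$ in a neighborhood of $w_*$. Covering $I$ by finitely many such neighborhoods proves (ii).
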